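# The sample complexity of non-trace-preserving quantum process tomography: a square-root law and optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heralded or lossy quantum process succeeds with an input-dependent probability, described by a success operator $F$. We determine how many uses are needed to reconstruct such a process with diamond-norm error $\varepsilon$ relative to the success probability of every input. For a general $d$-dimensional process and $\varepsilon=O(d^{-1/2})$, the answer is $\Theta\big(d^4(\operatorname{Tr}F^{-1/2})^2/\varepsilon^2\big)$ with single-copy measurements and $\Theta\big(d^2(\operatorname{Tr}F^{-1/2})^2/\varepsilon^2\big)$ with quantum memory. This holds for every invertible $F$. Our algorithms do not know $F$, while our lower bounds apply to protocols that do. The single-copy rate is attained without ancillas, using adaptively filtered input states and a fixed measurement. With quantum memory we also find the small-error rate at every Kraus rank $r$. It is $\Theta(rd\operatorname{Tr}F^{-1}/\varepsilon^2)$ for $r\le d$ and crosses over to the square-root law as $r$ grows to $d^2$. Ancilla-free input states chosen in advance, including SIC and MUB states, can miss the optimum by an unbounded factor.

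## I. Introduction

Many quantum operations work only part of the time. Linear-optical gates are accepted on a heralding signal [3], optical components have state-dependent loss [4], and leakage is often detected and discarded. Such an operation is a completely positive map $\mathcal E$ that is not trace-preserving (non-TP). It succeeds on the input $\rho$ with probability $\operatorname{Tr}(F\rho)$, where $0\le F\le I$. What one uses is the output conditioned on success. An estimate of $\mathcal E$ must therefore be accurate relative to the success probability of each input [7], [8].

For trace-preserving (TP) processes, the cost of quantum process tomography (QPT) in diamond norm is well understood. With single-copy measurements it is $\Theta(d^6/\varepsilon^2)$, by Bravo-Prieto *et al.* [11], following [9], [10]. Chen and Oufkir [14] obtained $\tilde\Theta(r^2d^2/\varepsilon^2)$ at Kraus rank $r$. With quantum memory it is $\Theta(rd^2/\varepsilon^2)$ for $r\ge2$ [12], [13].

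Less is known for non-TP processes. Bongioanni *et al.* [4] reconstructed them by maximum likelihood, and adaptive schemes were studied in [5], [6]. Xiao *et al.* [1] gave a closed-form estimator for standard, ancilla-free QPT (SQPT) that covers both cases, with a Frobenius error bound proportional to $\operatorname{Tr}F$. By minimizing that bound they identified symmetric informationally complete (SIC) states and mutually unbiased bases (MUB) as optimal inputs. They also observed that the best experiment generally depends on the process. To our knowledge, no earlier work determines how the cost depends on $F$, or which design is optimal for a given $F$.

We answer both questions for the relative diamond-norm error. Let $f_1\le\dots\le f_d$ be the eigenvalues of $F$, and for $1\le k\le d$ define
$$
T=\operatorname{Tr}F^{-1/2},\qquad L_k(F)=\Big(\sum_{i\le k}f_i^{-1/2}\Big)^2+k\sum_{i>k}f_i^{-1}.
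$$
Thus $L_1=\operatorname{Tr}F^{-1}$ and $L_d=T^2$. Table I gives the optimal number of uses up to absolute constants.

**Table I. Optimal number of uses for relative error $\varepsilon$**

| Protocols | Processes | Uses | Matching bounds for |
|---|---|---|---|
| single-copy (attained by SQPT) | all | $d^4T^2/\varepsilon^2$ | $\varepsilon\le c/\sqrt d$ |
| coherent | all | $d^2T^2/\varepsilon^2$ | $\varepsilon\le c/\sqrt d$ |
| coherent | Kraus rank $\le r$, $r\le d$ | $rd\operatorname{Tr}F^{-1}/\varepsilon^2$ | $\varepsilon\le c/d$ |
| coherent | Kraus rank $\le r$, $r>d$ | $d^2L_{\lceil r/d\rceil}(F)/\varepsilon^2$ | $\varepsilon\le c/d$ |

One might expect loss to multiply the TP cost by $1/f_1$, or by the average of the $1/f_i$. For general processes the true factor is $(T/d)^2$, which can be smaller than these by about $d^2$ and $d$, respectively. For example, $F=\operatorname{diag}(f,1,\dots,1)$ has the same cost as a TP process, up to a constant, for all $f\ge d^{-2}$.

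Our contributions are as follows.

1. We give an SQPT algorithm that attains the first row of Table I without knowing $F$ (Theorem 1).
2. We give a coherent algorithm that attains the other rows (Theorem 2).
3. We prove matching lower bounds for every $F$, allowing ancillas, adaptivity and, in the coherent case, arbitrary sequential strategies (Theorem 3).
4. We show that SQPT with inputs fixed in advance can need $\Omega(1/f_1^2)$ uses where $O(1/f_1)$ suffice (Proposition 1).

The main new ingredients are a diamond-norm inequality for errors of unequal size (Lemma 1) and a prior under which all input directions are equally informative. Several other tools are borrowed. Our inputs modify the natural-basis states of [1], [2] by an inverse square root of the success operator, which [1] uses in post-processing. We learn this filter by recursive preconditioning, as in [18], [19]. The coherent algorithm uses random purification [15], [16], which was applied to channels in [12]. The lower bound adapts the Fisher-information methods of [20]–[22]; see [14] for a related argument for TP processes.

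Section II formulates the problem. Section III presents the SQPT algorithm and Section IV analyzes its error. Section V treats quantum memory, Section VI proves optimality, and Section VII concludes. Standard facts (F1)–(F5) are collected in the Appendix.

*Notation:* $\|\cdot\|$ is the Frobenius or Euclidean norm, $\|\cdot\|_\infty$ the operator norm and $\|\cdot\|_1$ the trace norm. We write $\langle A,B\rangle=\operatorname{Tr}(A^\dagger B)$ and $[d]=\{1,\dots,d\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

## II. Preliminaries and heralded process tomography

### A. Processes and relative error

A *process* is a completely positive, trace-non-increasing map $\mathcal E$ on $d\times d$ matrices, with $d\ge2$. Its success operator is defined by $\operatorname{Tr}\mathcal E(\rho)=\operatorname{Tr}(F\rho)$. We assume that $F$ is invertible. One *use* applies the channel
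$$
\rho\mapsto\mathcal E(\rho)\oplus\operatorname{Tr}[(I-F)\rho]\,|\bot\rangle\langle\bot| ,
$$
so failures are observed and are counted as uses.

A linear map $\Lambda$ has process matrix $X(\Lambda)=\sum_{i,j}\Lambda(|i\rangle\langle j|)\otimes|i\rangle\langle j|$. Its diamond norm is [23]
$$
\|\Lambda\|_\diamond=\max_{\|a\|=\|a'\|=1}\big\|(I\otimes a)X(\Lambda)(I\otimes a')^\dagger\big\|_1,\tag{1}
$$
where $a,a'$ are $d\times d$ matrices. The map $\Lambda^\sharp(\rho)=\Lambda(\rho^\dagger)^\dagger$ has the same diamond norm.

For $G>0$ put $\Lambda_G(\rho)=\Lambda(G^{-1/2}\rho G^{-1/2})$. If $\Lambda$ preserves Hermiticity, define
$$
\|\Lambda\|_{\diamond,G}:=\|\Lambda_G\|_\diamond=\max_\rho\frac{\|(\Lambda\otimes\mathrm{id})(\rho)\|_1}{\operatorname{Tr}[(G\otimes I)\rho]},
$$
where $\rho$ ranges over states of the system and an ancilla. The last expression shows that
$$
G\le\kappa G'\quad\Longrightarrow\quad\|\Lambda\|_{\diamond,G'}\le\kappa\|\Lambda\|_{\diamond,G}.\tag{2}
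$$

The *relative error* of an estimate $\hat{\mathcal E}$ is $\|\hat{\mathcal E}-\mathcal E\|_{\diamond,F}$. For $F=I$ it is the usual diamond-norm error. If it is at most $\varepsilon<1$, then every success probability is estimated within a factor $1\pm\varepsilon$, and every normalized output state within $2\varepsilon$ in trace norm. Hence it bounds the post-selected diamond distance of [7], [8], which is half the largest trace-norm difference between normalized outputs.

### B. Protocols

A *coherent* protocol interleaves its $N$ uses with arbitrary operations on an arbitrary quantum memory, and then measures. A *single-copy* protocol may entangle each input with a fresh ancilla, but measures output and ancilla before the next use. Its choices may depend on all earlier outcomes. An *SQPT* protocol is a single-copy protocol without ancillas.

**Problem 1.** Find the least $N$ for which a protocol of a given type achieves relative error at most $\varepsilon$ with probability at least $9/10$.

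## III. Filtered input states and the SQPT algorithm

### A. The filtered experiment

Let $G>0$ have eigenvalues $g_1\le\dots\le g_d$ and eigenvectors $|1\rangle,\dots,|d\rangle$. For $i\le j$ and $z^3=1$ define
$$
|v_{ijz}\rangle=G^{-1/2}(|i\rangle+z|j\rangle),\qquad c_{ijz}=\langle v_{ijz}|v_{ijz}\rangle\le 4/g_i .
$$
These vectors are nonzero. Expanding the outer product gives, also when $i=j$,
$$
\frac13\sum_z z\,|v_{ijz}\rangle\langle v_{ijz}|=G^{-1/2}|i\rangle\langle j|G^{-1/2}.\tag{3}
$$

Fix a weighted 2-design, that is, unit vectors $\phi$ and probabilities $\mu_\phi$ with
$$
\sum_\phi\mu_\phi(|\phi\rangle\langle\phi|)^{\otimes2}=\frac{I+\mathrm{SWAP}}{d(d+1)} .
$$
Finite designs exist in every dimension [24], and complete sets of MUB are examples. We measure successful outputs with the operators $d\mu_\phi|\phi\rangle\langle\phi|$.

Given positive integers $m_1,\dots,m_d$, input the normalized state $|v_{ijz}\rangle/\sqrt{c_{ijz}}$ exactly $m_i$ times for each $(i,j,z)$. This takes at most $3d\sum_i m_i$ uses. Record $Y=0$ on failure. On success there are two versions:

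- the *flag experiment* records $Y=1$;
- the *full experiment* records $Y=(d+1)|\phi\rangle\langle\phi|-I$, where $\phi$ is the outcome.

On input $\rho$, the mean of $Y$ is $\operatorname{Tr}(F\rho)$ or $\mathcal E(\rho)$, respectively. Set
$$
\hat\Psi_{ij}=\frac1{3m_i}\sum_z\sum_{t=1}^{m_i}z\,c_{ijz}Y_{ijzt},\qquad i\le j.\tag{4}
$$

By (3), in the full experiment $\mathbb E\hat\Psi_{ij}=\mathcal E_G(|i\rangle\langle j|)$. Let $\hat\Psi$ be the Hermiticity-preserving map that sends $|i\rangle\langle j|$ to $\hat\Psi_{ij}$ for $i<j$, and $|i\rangle\langle i|$ to the Hermitian part of $\hat\Psi_{ii}$.

In the flag experiment $\mathbb E\hat\Psi_{ij}=\langle j|H|i\rangle$, where $H=G^{-1/2}FG^{-1/2}$. The same completion gives a Hermitian estimate $\hat H$ of $H$.

### B. The algorithm

The algorithm is given only the budget $N$. If a step is undefined, for instance because some $m_i$ vanishes, it stops and returns the zero map.

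**Step 1 (filter).** Put $n=\lfloor N/2\rfloor$, $J=\lceil\log_2(n/d^2)\rceil$ and $G_0=I$. For $\ell=1,\dots,J$, run the flag experiment with $G=G_{\ell-1}$ and
$$
m_i=\Big\lfloor\frac{n_\ell}{3d\,g_i\operatorname{Tr}G^{-1}}\Big\rfloor,\qquad n_\ell=\frac n7\,2^{-(J-\ell)/4},
$$
and set $G_\ell=G^{1/2}\hat HG^{1/2}+2^{-\ell}I$. This takes at most $\sum_\ell n_\ell\le n$ uses. From now on $G=G_J$.

**Step 2 (tomography).** Run the full experiment with
$$
m_i=\Big\lfloor\frac{Nw_i}{6d}\Big\rfloor,\qquad w_i=\frac{g_i^{-1/2}}{\operatorname{Tr}G^{-1/2}},\tag{5}
$$
and form $\hat\Psi$. This takes at most $N/2$ uses.

**Step 3 (physical estimate).** Return a process $\hat{\mathcal E}$ minimizing $\|\hat{\mathcal E}_G-\hat\Psi\|_\diamond$. This is a semidefinite program [23]. Steps 1 and 2 are in closed form.

**Remark 1.** The design (5) has a simple explanation. Obtaining $n_i$ successes in direction $i$ costs about $n_i/f_i$ uses. Lemma 1 below shows that the squared errors $1/n_i$ of different directions add. Minimizing $\sum_i n_i/f_i$ at fixed $\sum_i1/n_i$ is a Neyman allocation problem, and its solution spends a share proportional to $f_i^{-1/2}$ on direction $i$.

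## IV. Error analysis

**Theorem 1.** For every process and every $0<\varepsilon\le1$, the algorithm of Section III has relative error at most $\varepsilon$ with probability at least $9/10$ whenever
$$
N\ge C\,d^4T^2/\varepsilon^2 .
$$

We need three lemmas. For matrices $Z_{ij}$, $i,j\in[d]$, write
$$
Z(x,y)=\sum_{i,j}x_iy_jZ_{ij},\qquad [\![Z]\!]=\max_{\|x\|=\|y\|=1}\|Z(x,y)\|.
$$

**Lemma 1.** Let $w_i\ge0$ with $\sum_iw_i=1$. If $\Lambda(|i\rangle\langle j|)=\sqrt{w_i}\,Z_{ij}$ with $Z_{ij}\in\mathbb C^{d\times d}$, then $\|\Lambda\|_\diamond\le\sqrt d\,[\![Z]\!]$.

*Proof.* Put $Z=\sum Z_{ij}\otimes|i\rangle\langle j|$ and $D=\operatorname{diag}(\sqrt{w_i})$, so that $X(\Lambda)=(I\otimes D)Z$. Take $a,a'$ as in (1). By the singular value decomposition, $aD=a_1a_2$ with
$$
\|a_1\|^2=\|a_2\|^2=\|aD\|_1\le\|a\|\,\|D\|=1 .
$$
Hölder's inequality gives
$$
\|(I\otimes aD)Z(I\otimes a')^\dagger\|_1\le\|I\otimes a_1\|\;\|(I\otimes a_2)Z(I\otimes a')^\dagger\| .
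$$
The first factor is at most $\sqrt d$. The $(p,q)$ block of the second matrix is $Z(x,y)$, where $x$ is row $p$ of $a_2$ and $y$ is the conjugate of row $q$ of $a'$. Summing the squared norms of the blocks bounds the second factor by $[\![Z]\!]\,\|a_2\|\,\|a'\|\le[\![Z]\!]$. ∎

**Lemma 2.** Suppose that $F\le2G$ and $m_i\ge\nu/(w_ig_i)$ for all $i$, where $0<w_i\le1$.

(a) If all $w_i=1$, $u\ge1$ and $\nu\ge d+u$, the flag experiment gives $\|\hat H-H\|_\infty\lesssim\sqrt{(d+u)/\nu}$ with probability at least $1-e^{-u}$.

(b) If $\sum_iw_i=1$ and $\nu\ge d^2$, the full experiment gives $\|\hat\Psi-\mathcal E_G\|_\diamond\lesssim\sqrt{d^3/\nu}$ with probability at least $0.98$.

*Proof.* A use that succeeds with probability $q$ satisfies
$$
\|Y\|\le b,\qquad\mathbb E\|Y\|^2\le b^2q,\qquad\mathbb E|\langle O,Y\rangle|^2\le\tau^2q\|O\|^2\quad\text{for all }O .
$$
In the flag experiment $b=\tau=1$. In the full experiment $b^2=d^2+d-1$ and $\tau^2=d+1$. To see the last value, note that outcome $\phi$ has probability at most $qd\mu_\phi$, and the design identity gives
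$$
d\sum_\phi\mu_\phi\big|(d+1)\langle\phi|O|\phi\rangle-\operatorname{Tr}O\big|^2=(d+1)\|O\|^2-|\operatorname{Tr}O|^2 .
$$

Put $Z_{ij}=\theta_{ij}(\hat\Psi_{ij}-\mathbb E\hat\Psi_{ij})/\sqrt{w_i}$ for $i\le j$, where $\theta_{ii}=1/2$ and $\theta_{ij}=1$ for $i<j$. Put $Z_{ij}=0$ for $i>j$. For fixed unit vectors $x,y$, the matrix $Z(x,y)$ is a sum of independent centered terms
$$
\theta_{ij}\,x_iy_j\,\frac{z\,c_{ijz}}{3m_i\sqrt{w_i}}\,(Y-\mathbb EY),
$$
one for each use. The input $(i,j,z)$ succeeds with probability
$$
q=\langle v_{ijz}|F|v_{ijz}\rangle/c_{ijz}\le8/c_{ijz},
$$
and $c_{ijz}/m_i\le4w_i/\nu$. Hence each term has norm $\lesssim b/\nu$, and
$$
m_i\Big(\frac{c_{ijz}}{3m_i\sqrt{w_i}}\Big)^2q\lesssim\frac1\nu .
$$
Summing against $|x_i|^2|y_j|^2$ gives
$$
\mathbb E\|Z(x,y)\|^2\lesssim b^2/\nu,\qquad\mathbb E|\langle O,Z(x,y)\rangle|^2\lesssim\tau^2\|O\|^2/\nu .
$$
Apply (F2) with $u+Cd$ in place of $u$, and take a union bound over the net of (F1). With probability at least $1-e^{-u}$,
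$$
[\![Z]\!]\lesssim\frac b{\sqrt\nu}+\tau\sqrt{\frac{d+u}\nu}+\frac{b(d+u)}\nu .\tag{6}
$$

In case (a), $\|\hat H-H\|_\infty\le2[\![Z]\!]$, which proves the claim. In case (b), take $u=4$, so that $[\![Z]\!]\lesssim d/\sqrt\nu$. We have $\hat\Psi-\mathcal E_G=\Lambda+\Lambda^\sharp$ with $\Lambda$ as in Lemma 1, and the claim follows. ∎

**Lemma 3.** If $n\ge Cd^2T^2$, then with probability at least $0.98$ the output of Step 1 satisfies
$$
F/2\le G\le3F.\tag{7}
$$

*Proof.* Put $\lambda_\ell=2^{-\ell}$. We show inductively that
$$
\tfrac12(F+\lambda_\ell I)\le G_\ell\le\tfrac32(F+\lambda_\ell I).\tag{8}
$$
This holds for $\ell=0$. Assume it for $G=G_{\ell-1}$, so that $F\le2G$ and $G\le3I$. Since $f_i+2\lambda_\ell\ge2\sqrt{f_i\lambda_\ell}$,
$$
\operatorname{Tr}G^{-1}\le2\operatorname{Tr}(F+2\lambda_\ell I)^{-1}\le T/\sqrt{\lambda_\ell}.
$$
Write $h=J-\ell$, so that $\lambda_\ell\ge2^hd^2/(2n)$. Then
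$$
\nu_\ell:=\frac{n_\ell}{6d\operatorname{Tr}G^{-1}}\ge\frac{2^{h/4}\sqrt n}{60\,T}\ge\frac{\sqrt C}{60}\,2^{h/4}d .
$$
For large $C$ we get $m_i=\lfloor2\nu_\ell/g_i\rfloor\ge\nu_\ell/g_i$. Moreover $(d+5+h)/\nu_\ell$ is smaller than any prescribed constant, uniformly in $h$.

Lemma 2(a) with $u=5+h$ now gives $\|\hat H-H\|_\infty\le1/6$, except with conditional probability $e^{-5-h}$. On this event,
$$
\pm(G_\ell-F-\lambda_\ell I)\le G/6\le\tfrac14(F+2\lambda_\ell I)\le\tfrac12(F+\lambda_\ell I),
$$
which is (8). The failure probabilities sum to less than $0.02$. Finally, $\lambda_J\le d^2/n\le T^{-2}\le f_1$, so (8) for $\ell=J$ implies (7). ∎

*Proof of Theorem 1.* Condition on (7), which gives $(\operatorname{Tr}G^{-1/2})^2\le2T^2$. In Step 2 put
$$
\nu=\frac N{12d(\operatorname{Tr}G^{-1/2})^2}\ge\frac N{24dT^2}\ge d^2 .
$$
Then $m_i=\lfloor2\nu/(w_ig_i)\rfloor\ge\nu/(w_ig_i)$. By Lemma 2(b), with probability at least $0.98$,
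$$
\|\hat\Psi-\mathcal E_G\|_\diamond\lesssim d^2T/\sqrt N .
$$
The true process is feasible in Step 3. Therefore (2) and (7) give
$$
\|\hat{\mathcal E}-\mathcal E\|_{\diamond,F}\le3\|\hat{\mathcal E}-\mathcal E\|_{\diamond,G}\le6\|\hat\Psi-\mathcal E_G\|_\diamond ,\tag{9}
$$
and the theorem follows. ∎

**Remark 2.** For a process known to be TP, one can skip Step 1 and take $G=I$. This recovers the $O(d^6/\varepsilon^2)$ bound of [11], using $O(d^2)$ fixed input states and any 2-design measurement.

## V. Quantum memory and Kraus rank

**Theorem 2.** Let $1\le r\le d^2$ and $k=\lceil r/d\rceil$. There is a coherent protocol, given only $N$ and $r$, with the following property. For every process of Kraus rank at most $r$ and every $0<\varepsilon\le k^{-1/2}$, it has relative error at most $\varepsilon$ with probability at least $9/10$ whenever
$$
N\ge C\Big(\frac{d\min(r,d)\,L_k(F)}{\varepsilon^2}+d^2T^2\Big).
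$$
The second term can be omitted if an operator $G$ satisfying (7) is known.

By the Cauchy–Schwarz inequality, $T^2\le2(d/k)L_k(F)$. Also, $dr/k$ lies between $d\min(r,d)/2$ and $d\min(r,d)$. Hence the first term dominates, up to a constant, when $\varepsilon\le\sqrt r/d$.

*Proof.* We keep Steps 1 and 3, condition on (7), and replace Step 2 by an experiment with $n=\lceil N/2\rceil$ parallel uses.

Write $\Psi=\mathcal E_G$. Choose $V:\mathbb C^d\to\mathbb C^d\otimes\mathbb C^r$ with $\Psi(\rho)=\operatorname{Tr}_{\mathbb C^r}V\rho V^\dagger$. Then $V^\dagger V=H$, and $I/3\le H\le2I$.

For any operator $B$ of this shape, let $B_i$ be the vector $B|i\rangle$ arranged as a $d\times r$ matrix. Let $[B,B']$ be the map $|i\rangle\langle j|\mapsto B_i(B'_j)^\dagger$. Thus $\Psi=[V,V]$ and $\|[B,B']\|_\diamond\le\|B\|_\infty\|B'\|_\infty$.

*1) Input state.* Define
$$
w_i=\frac{g_i^{-1/2}}{\sum_{j\le k}g_j^{-1/2}}\quad(i\le k),\qquad w_i=\frac1k\quad(i>k).
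$$
Then $L:=\sum_i(w_ig_i)^{-1}=L_k(G)\le2L_k(F)$, since $g_i\ge f_i/2$. Put $p_i=1/(Lw_i)$. In each use, input the first half of the unit vector $\sum_i\sqrt{p_i/g_i}\,|i\rangle|i\rangle$.

A use succeeds with probability $P=\sum_ip_iH_{ii}\ge1/(3L)$. On success, the state of output and ancilla has the purification
$$
\psi=\sum_i\sqrt{p_i/P}\;V|i\rangle\otimes|i\rangle\in\mathbb C^{d^2r}.
$$

*2) Measurement.* Let $n'$ be the number of successes. Apply (F4) to the $n'$ copies and condition on the random unitary. Absorbing that unitary into $V$, we may assume that we hold $\psi^{\otimes n'}$.

Perform the measurement (F5). Multiply the outcome by an independent radius whose square has the Gamma distribution of shape $n'+d^2r$. In polar coordinates, one sees that the resulting vector $y$ has density proportional to $|\langle\psi,y\rangle|^{2n'}e^{-\|y\|^2}$.

Thus $|\langle\psi,y\rangle|^2$ is Gamma distributed with shape $n'+1$, and the component of $y$ orthogonal to $\psi$ is an independent standard complex Gaussian. For the analysis, add and subtract an independent standard Gaussian multiple $\eta\psi$. This gives
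$$
y=\zeta\psi+\xi,\qquad\zeta=\langle\psi,y\rangle-\eta,
$$
where $\xi$ is a standard complex Gaussian vector in $\mathbb C^{d^2r}$. The variable $|\langle\psi,y\rangle|^2$ has mean $nP+1$ and variance at most $2nP+1$. Therefore $\mathbb E\big||\zeta|^2-nP\big|\lesssim\sqrt{nP}+1$.

*3) Estimator.* Split $y$ and $\xi$ into $d\times r$ blocks according to the ancilla index. With $\sigma=\sqrt{L/n}$ and $\beta=\zeta/\sqrt{nP}$, define
$$
\hat V_i=\frac{y_i}{\sqrt{np_i}}=\beta V_i+\sigma\sqrt{w_i}\,\xi_i,\qquad
\hat\Psi(|i\rangle\langle j|)=\hat V_i\hat V_j^\dagger-\delta_{ij}\sigma^2w_i\,rI .
$$
Put $\varepsilon_0=\sigma\sqrt{dr/k}$. By taking $C$ large, we can make $\varepsilon_0$ an arbitrarily small constant multiple of $\varepsilon$. In particular $\sigma\le\varepsilon_0\le1$.

*4) Error.* Let $\mathcal I=[k]$ if $r>d$, and $\mathcal I=\emptyset$ otherwise. Write $\hat V=\beta V+W+W'$, where $W'$ contains the noise blocks with $i\in\mathcal I$ and $W$ contains the others. All blocks of $W$ have $w_i=1/k$. Then
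$$
\begin{aligned}
\hat\Psi-\Psi={}&(|\beta|^2-1)\Psi+\big([\beta V,W]+[W,\beta V]+[W,W]-\mathbb E[W,W]\big)\\
&+\big([W',\beta V+W]+[\beta V+W,W']\big)+\big([W',W']-\mathbb E[W',W']\big).
\end{aligned}
$$
We bound the four terms in turn, choosing the constants so that all bounds hold together with probability at least $0.95$.

Since $nP\ge1/(3\sigma^2)$, Markov's inequality gives $\big||\beta|^2-1\big|\lesssim\sigma$. So the first term is $O(\varepsilon_0)$.

By (F3), $\|W\|_\infty\lesssim\sigma\sqrt{dr/k}=\varepsilon_0$. Also $\|\mathbb E[W,W]\|_\diamond\le\sigma^2rd/k=\varepsilon_0^2$. So the second term is $O(\varepsilon_0)$.

The last two terms vanish unless $r>d$. In that case $\sum_{i\in\mathcal I}w_i=1$ and $\sigma d\lesssim\varepsilon_0$.

For the third term, fix $B\in\{V,W\}$, which is independent of $W'$. Put $Z_{ij}=\xi_iB_j^\dagger$ for $i\in\mathcal I$, and zero otherwise. For unit vectors $x,x'$, we have $Z(x,x')=\xi_xM^\dagger$, where $\xi_x$ has independent Gaussian entries of variance at most one and $\|M\|\le\|B\|_\infty$. Hence $\|Z(x,x')\|$ has mean at most $\sqrt d\|B\|_\infty$ and is $\|B\|_\infty$-Lipschitz in $\xi$. Gaussian concentration and (F1) give $[\![Z]\!]\lesssim\sqrt d\|B\|_\infty$. By Lemma 1,
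$$
\|[W',B]\|_\diamond\lesssim\sigma d\|B\|_\infty .
$$
So the third term is $O(\varepsilon_0)$.

For the fourth term, put $Z_{ij}=\sqrt{w_j}\,(\xi_i\xi_j^\dagger-\delta_{ij}rI)$ for $i,j\in\mathcal I$, and zero otherwise. For unit vectors $x,x',q,q'$, the number $q^\dagger Z(x,x')q'$ is a sum of $r$ independent centered products of two Gaussians of variance at most one. Bernstein's inequality and (F1) bound it uniformly by $C(\sqrt{rd}+d)\lesssim\sqrt{rd}$. Passing from the operator norm to the Frobenius norm gives $[\![Z]\!]\lesssim d\sqrt r$. By Lemma 1, the fourth term is
$$
O(\sigma^2d\sqrt{dr})=O(\sqrt k\,\varepsilon_0^2).
$$

Altogether $\|\hat\Psi-\Psi\|_\diamond\lesssim\varepsilon_0+\sqrt k\,\varepsilon_0^2\lesssim\varepsilon_0$. The theorem follows from (9). ∎

## VI. Optimality of the input states and measurements

### A. Lower bounds for all protocols

**Theorem 3.** Let $0<F\le I$, $1\le r\le d^2$, $k=\lceil r/d\rceil$ and $0<\varepsilon\le c/\sqrt k$. Consider a protocol, which may depend on $F$. Suppose it achieves relative error at most $\varepsilon$ with probability at least $9/10$ on every process of Kraus rank at most $r$ whose success operator lies between $F/16$ and $F$. Then
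$$
N\ge c\,\frac{d\min(r,d)L_k(F)}{\varepsilon^2}\quad\text{(coherent)},\qquad
N\ge c\,\frac{r\,d\min(r,d)L_k(F)}{\varepsilon^2}\quad\text{(single-copy)}.
$$
If $r\ge2d$, it suffices that the protocol works on processes whose success operator is exactly $F$.

On this class, $L_k$ varies by at most a factor of $16$. Theorems 1–3 therefore establish Table I, with the first two rows given by $r=d^2$.

*Proof.* We work in an eigenbasis of $F$, ordered so that $f_1\le\dots\le f_d$.

*1) Weights.* Let $m=\lfloor d/2\rfloor$, $\mathcal A=[m]$ and $\mathcal B=[d]\setminus\mathcal A$. Divide $\mathcal A$ into consecutive groups $S$ of size $k$, the last possibly shorter. For $i\in S$ put
$$
T_S=\sum_{j\in S}f_j^{-1/2},\qquad Q=\sum_ST_S^2,\qquad w_i=\frac{f_i^{-1/2}}{T_S},\qquad\pi_S=\frac{T_S^2}Q .
$$
These weights satisfy
$$
\pi_S\,w_i^2f_i=1/Q\qquad\text{for every }i\in S.\tag{10}
$$

We claim that $L_k(F)\le18Q$. Divide all of $[d]$ into groups in the same way, with sums $T_1\ge T_2\ge\cdots$. In group $l+1$ we have $f_i^{-1/2}\le T_l/k$, so $L_k(F)\le2\sum_lT_l^2$.

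If $k\ge m$, then $Q\ge T^2/9\ge\sum_lT_l^2/9$. If $k<m$, the first $\lfloor m/k\rfloor$ groups lie in $\mathcal A$, and there are at most $6\lfloor m/k\rfloor$ groups in all. Then $Q\ge\sum_lT_l^2/6$. This proves the claim.

*2) A family of processes.* Let $R=\lceil r/2\rceil$, so that $R\le d|\mathcal B|$. Choose $R$ distinct unitaries $U_e$ of the form
$$
|j\rangle\mapsto e^{2\pi\mathrm i\,bj/|\mathcal B|}\,|j+a\bmod d\rangle,\qquad0\le a<d,\quad0\le b<|\mathcal B| .
$$
They satisfy $\sum_{j\in\mathcal B}\langle j|U_e^\dagger U_{e'}|j\rangle=|\mathcal B|\delta_{ee'}$. Define the isometry $V^0=R^{-1/2}\sum_eU_e\otimes|e\rangle$.

For $\alpha=(i,o,e)\in\mathcal A\times[d-1]\times[R]$, let the parameters $\gamma_\alpha$ be independent and uniform on $[-1,1]$. Put
$$
V_\gamma=\frac12\Big(V^0+s\sum_\alpha\sqrt{w_i}\,\gamma_\alpha|o,e\rangle\langle i|\Big),\qquad s=C_1\varepsilon\sqrt{\frac k{dR}},
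$$
where $C_1$ is chosen below.

Let $\Gamma$ be the matrix of parameters with rows $(o,e)$ and columns $i$. Let $\Gamma_S$ be the matrix with rows $(o,i)$, $i\in S$, and columns $e$. Let $\mathcal K$ be the set of parameter vectors with
$$
\|\Gamma\|_\infty\le C_0\sqrt{dR},\qquad\|\Gamma_S\|_\infty\le C_0\sqrt{dk}\quad\text{for all }S .
$$
Since $R\le dk$, (F3) and a union bound give $\Pr(\mathcal K)\ge0.99$ for an absolute constant $C_0$. Fix $C_1=1600C_0$.

Call $\gamma$ *admissible* if $\|V_\gamma-V^0/2\|_\infty\le1/4$. Then $I/16\le V_\gamma^\dagger V_\gamma\le9I/16$. If $\gamma$ differs from a point of $\mathcal K$ in at most one coordinate, then
$$
\|V_\gamma-V^0/2\|_\infty\le\tfrac s2\max_i\sqrt{w_i}\,(C_0\sqrt{dR}+2)\lesssim\varepsilon\sqrt{k\max_iw_i}.\tag{11}
$$
So all such $\gamma$ are admissible when $\varepsilon\le c/\sqrt k$.

For admissible $\gamma$, put $D_\gamma=(I-V_\gamma^\dagger V_\gamma)^{1/2}$ and define
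$$
\begin{aligned}
\mathcal E_\gamma(\rho)&=\operatorname{Tr}_{\mathbb C^R}\big(V_\gamma\sqrt F\rho\sqrt FV_\gamma^\dagger\big),\\
\mathcal E'_\gamma(\rho)&=\mathcal E_\gamma(\rho)+\operatorname{Tr}\big(D_\gamma^2\sqrt F\rho\sqrt F\big)\,|d\rangle\langle d| .
\end{aligned}
$$
The first process has Kraus rank at most $r$ and success operator between $F/16$ and $F$. The second has success operator exactly $F$ and Kraus rank at most $R+d$, which is at most $r$ if $r\ge2d$. The rest of the proof applies to either family.

*3) An accurate estimate is correlated with the parameters.* Given $\hat{\mathcal E}$, choose $\tilde\gamma\in\mathcal K$ whose process is nearest to $\hat{\mathcal E}$ in $\|\cdot\|_{\diamond,F}$. For inadmissible $\gamma$, set $\tilde\gamma=0$ by convention.

With probability at least $0.89$, we have $\gamma\in\mathcal K$ and the protocol succeeds. The true success operator is at most $F$. So by (2), on this event the processes of $\gamma$ and $\tilde\gamma$ differ by at most $2\varepsilon$ in $\|\cdot\|_{\diamond,F}$.

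Fix a group $S$. Apply (1) to the difference of these processes after the substitution $\Lambda\mapsto\Lambda_F$, with
$$
a=\sum_{i\in S}\sqrt{w_i}\,|i\rangle\langle i|,\qquad a'=|\mathcal B|^{-1/2}\sum_{j\in\mathcal B}|j\rangle\langle j| .
$$
Keep only the rows with output index $o\le d-1$. This removes the extra term of $\mathcal E'$ and cannot increase the trace norm. Since $V_\gamma|j\rangle=V^0|j\rangle/2$ for $j\in\mathcal B$, what remains is
$$
\frac s{4\sqrt{|\mathcal B|}}\,\Omega_S(\Gamma_S-\tilde\Gamma_S)K^\dagger .
$$
Here $\Omega_S$ multiplies row $(o,i)$ by $w_i$, and $K_{(o,j),e}=\langle o,e|V^0|j\rangle$ for $o\in[d]$ and $j\in\mathcal B$. Our choice of unitaries gives $K^\dagger K=(|\mathcal B|/R)I$. Hence
$$
\|\Omega_S(\Gamma_S-\tilde\Gamma_S)\|_1\le8\varepsilon\sqrt R/s .
$$
Pairing with $\Gamma_S$ yields
$$
\sum_{\alpha:\,i\in S}w_i\gamma_\alpha(\gamma_\alpha-\tilde\gamma_\alpha)\le C_0\sqrt{dk}\cdot\frac{8\varepsilon\sqrt R}s=\frac{dR}{200}.
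$$

Define probability weights $\mu_\alpha=\pi_Sw_i/((d-1)R)$. The quantity $\sum_\alpha\mu_\alpha\gamma_\alpha(\gamma_\alpha-\tilde\gamma_\alpha)$ is at most $0.01$ on the event above, and at most $2$ always. Its mean is therefore at most $0.23$. Since $\mathbb E\gamma_\alpha^2=1/3$,
$$
\sum_\alpha\mu_\alpha\,\mathbb E[\gamma_\alpha\tilde\gamma_\alpha]\ge0.1.\tag{12}
$$

*4) Correlation requires Fisher information.* Let $p_\gamma(y)$ be the law of the outcomes of the protocol, and let
$$
\mathcal J_\alpha(\gamma)=\sum_y\frac{(\partial_\alpha p_\gamma(y))^2}{p_\gamma(y)}
$$
be the Fisher information of $\gamma_\alpha$. Sums over outcomes are read as integrals when necessary. Outcomes of probability zero have zero derivative by the formulas in part 5, and are omitted.

Put $h_\alpha(\gamma)=\mathbb E[\tilde\gamma_\alpha\mid\gamma]$. Since $|\tilde\gamma_\alpha|\le1$, the Cauchy–Schwarz inequality gives $|\partial_\alpha h_\alpha|\le\sqrt{\mathcal J_\alpha}$.

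By (11), with probability at least $0.99$ the other coordinates are such that every value of $\gamma_\alpha\in[-1,1]$ is admissible. In that case, integration by parts gives
$$
\int_{-1}^1\gamma_\alpha h_\alpha\,d\gamma_\alpha=\int_{-1}^1\frac{1-\gamma_\alpha^2}2\,\partial_\alpha h_\alpha\,d\gamma_\alpha .
$$
Hence $\mathbb E[\gamma_\alpha\tilde\gamma_\alpha]\le0.01+\frac12\mathbb E[\mathbf 1_{\rm adm}\sqrt{\mathcal J_\alpha}]$. By (12) and Jensen's inequality, some admissible $\gamma$ satisfies
$$
\sum_\alpha\mu_\alpha\mathcal J_\alpha(\gamma)\ge0.03.\tag{13}
$$

*5) Information per use.* Fix this $\gamma$ and drop it from the notation. Consider the channel with output space $\mathbb C^d\oplus\operatorname{span}\{|\bot_1\rangle,|\bot_2\rangle\}$ and Stinespring isometry
$$
\tilde V=V\sqrt F\;\oplus\;|\bot_1\rangle\otimes D\sqrt F\;\oplus\;|\bot_2\rangle\otimes\sqrt{I-F}.
$$
The three branches use orthogonal subspaces of the environment. Relabeling $\bot_2$ as $\bot$, and $\bot_1$ as $\bot$ or as $d$, gives one use of $\mathcal E_\gamma$ or $\mathcal E'_\gamma$. So we may give the protocol access to this channel.

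The derivative of the channel with respect to $\gamma_\alpha$ is $\rho\mapsto\operatorname{Tr}_{\rm env}(\dot V_\alpha\rho\tilde V^\dagger+\tilde V\rho\dot V_\alpha^\dagger)$, where
$$
\dot V_\alpha=\frac s2\sqrt{w_if_i}\;M|o,e\rangle\langle i|,\qquad M=I\;\oplus\;\big(-|\bot_1\rangle\otimes D^{-1}V^\dagger\big)\;\oplus\;0 .
$$
For the first branch this is immediate. The second branch depends on $D$ only through $D^2=I-V^\dagger V$, and differentiating this expression verifies the formula. Moreover,
$$
\tilde V^\dagger M=0,\qquad\|M\|_\infty^2\le1+\frac{9/16}{7/16}\le4.\tag{14}
$$

Let $\rho_t$ be the reduced input state of use $t$, averaged over earlier outcomes. Put $N_i=\sum_t\langle i|\rho_t|i\rangle$, so that $\sum_iN_i\le N$.

*Coherent protocols.* Purify the protocol, and let $|\Phi\rangle$ be its final state and $\{\Pi_y\}$ its final measurement. Let $|\Phi_t\rangle$ be obtained by replacing $\tilde V$ with $\dot V_\alpha$ in use $t$. Outcome probabilities are linear in each use of the channel, so
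$$
\partial_\alpha p(y)=2\operatorname{Re}\sum_t\langle\Phi|\Pi_y|\Phi_t\rangle .
$$
The Cauchy–Schwarz inequality gives $\mathcal J_\alpha\le4\|\sum_t\Phi_t\|^2$.

The vectors $\Phi_t$ are orthogonal. Indeed, for $t<t'$ the isometries after use $t'$ cancel in $\langle\Phi_t|\Phi_{t'}\rangle$, leaving the factor $\tilde V^\dagger\dot V_\alpha=0$. By (14), $\|\Phi_t\|^2\le s^2w_if_i\langle i|\rho_t|i\rangle$. Thus $\mathcal J_\alpha\le4s^2w_if_iN_i$, and (10) gives
$$
\sum_\alpha\mu_\alpha\mathcal J_\alpha\le4s^2N/Q.\tag{15}
$$

*Single-copy protocols.* Consider one use, conditioned on earlier outcomes. By purifying and refining, we may assume a pure input $|\chi\rangle$ and rank-one measurement operators $|u_y\rangle\langle u_y|$. Put
$$
|\chi_i\rangle=(\langle i|\otimes I)|\chi\rangle,\qquad|u_{y,i}\rangle=(I\otimes\langle\chi_i|)|u_y\rangle,\qquad|\varphi_y\rangle=(\langle u_y|\otimes I_{\rm env})\tilde V|\chi\rangle .
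$$
These vectors lie in the ancilla, output and environment spaces, respectively. Then $p(y)=\|\varphi_y\|^2$ and
$$
\partial_\alpha p(y)=s\sqrt{w_if_i}\,\operatorname{Re}\big[(\langle u_{y,i}|\otimes\langle\varphi_y|)\,M|o,e\rangle\big].
$$
Summing over $(o,e)$ and using (14),
$$
\sum_{o,e}\frac{(\partial_\alpha p(y))^2}{p(y)}\le4s^2w_if_i\|u_{y,i}\|^2 .
$$
Completeness of the measurement gives $\sum_y\|u_{y,i}\|^2=(d+2)\|\chi_i\|^2$.

The conditional scores of successive uses have mean zero, so their Fisher informations add in expectation. Hence $\sum_{o,e}\mathcal J_\alpha\le4(d+2)s^2w_if_iN_i$. By (10) and $(d+2)/(d-1)\le4$,
$$
\sum_\alpha\mu_\alpha\mathcal J_\alpha\le16s^2N/(RQ).\tag{16}
$$

Comparing (13) with (15) and (16) gives $N\gtrsim Q/s^2$ and $N\gtrsim RQ/s^2$, respectively. Finally,
$$
\frac Q{s^2}\gtrsim\frac{dr}k\cdot\frac{L_k(F)}{\varepsilon^2},\qquad R\ge\frac r2,
$$
which proves the theorem. ∎

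**Remark 3.** The restriction on $\varepsilon$ enters only through (11). If $r=d^2$ and $f_d/f_1$ is bounded, then $k\max_iw_i=O(1)$, and the bounds hold for all $\varepsilon\le c$. Taking $F=I$ recovers the full-rank lower bounds of [11], [13].

**Remark 4.** For two processes with the same success operator $F$, the post-selected diamond distance is exactly half their distance in $\|\cdot\|_{\diamond,F}$. Part 3 of the proof can therefore be run with that distance on the family $\mathcal E'_\gamma$. So the first two rows of Table I also hold when only the normalized output states must be estimated.

### B. Input states fixed in advance

The allocation (5) depends on the process through $F$. In SQPT some such dependence is unavoidable.

**Proposition 1.** Let $d\ge3$, $0<f\le1$ and $0<\varepsilon\le1/2$. Consider an ancilla-free protocol whose input states are chosen, possibly at random, before the experiment. Its measurements may be adaptive or joint. Suppose it achieves relative error at most $\varepsilon$ with probability at least $9/10$ on every process whose success operator has spectrum $(f,1,\dots,1)$. Then
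$$
N\ge\frac{d(d-2)}{32f^2\varepsilon^2}.
$$

*Proof.* For a unit vector $u$ and an input state $\rho$, put $t=\langle u|\rho|u\rangle$ and
$$
\mathcal E_{u,\pm}(\rho)=\frac{1-t+ft}2\big(|1\rangle\langle1|+|2\rangle\langle2|\big)\pm\varepsilon ft\big(|1\rangle\langle1|-|2\rangle\langle2|\big).
$$
These formulas extend linearly to processes with the common success operator $I-(1-f)|u\rangle\langle u|$. The input $u$ shows that their relative distance is at least $4\varepsilon$. The protocol therefore distinguishes them with error probability at most $1/10$. By Pinsker's inequality, the relative entropy between the two laws of the data is at least $1$.

All outputs are diagonal, so every measurement is a post-processing of classical outcomes. Bounding relative entropy by the $\chi^2$ divergence, one use contributes at most $16f^2\varepsilon^2t^2/(1-t)$.

Now average over a uniformly random $u$. For pure $\rho$, the variable $t$ has density $(d-1)(1-t)^{d-2}$, so
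$$
\mathbb E\,\frac{t^2}{1-t}=\frac2{d(d-2)} .
$$
By convexity this is an upper bound for mixed $\rho$. Hence $1\le32Nf^2\varepsilon^2/(d(d-2))$. ∎

For this spectrum, Theorem 1 needs only $O\big(d^4(d+f^{-1/2})^2/\varepsilon^2\big)$ uses. As $f\to0$, every fixed set of inputs is thus worse than the filtered design by an unbounded factor. This includes SIC and MUB states. It does not contradict their optimality in [1], which concerns a bound on the absolute Frobenius error.

## VII. Conclusion

For general processes, loss multiplies the optimal cost of tomography by $(\operatorname{Tr}F^{-1/2}/d)^2$, with or without quantum memory. Among single-copy protocols, neither ancillas nor adaptive measurements improve the rate. It is enough to adapt the input states to the observed failures. With quantum memory and Kraus rank at most $d$, the factor becomes $\operatorname{Tr}F^{-1}/d$, and $L_k$ describes the crossover between the two laws.

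Three questions remain. Our bounds match only in the accuracy ranges of Table I, and the dependence on $F$ may differ at constant error. For single-copy protocols of intermediate Kraus rank, we have proved a lower bound but no matching algorithm. Finally, we do not know whether the semidefinite program in Step 3 can be replaced by a closed-form correction such as that of [1].

## Appendix: Standard facts

**(F1) Nets** [25, Ch. 4]. For $\delta>0$, the unit sphere of $\mathbb C^d$ has a $\delta$-net of size at most $(1+2/\delta)^{2d}$. Suppose a map into a normed space is linear or conjugate-linear in each of $q$ vector arguments. Then its maximum norm over unit vectors is at most twice its maximum over a $1/(2q)$-net.

**(F2) Talagrand's inequality** [26]. Let $\xi_t$ be independent centered vectors in a finite-dimensional Hilbert space. Suppose that $\|\xi_t\|\le B$ and $\sum_t\mathbb E|\langle O,\xi_t\rangle|^2\le v$ for all unit vectors $O$. Then for $u>0$, with probability at least $1-e^{-u}$,
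$$
\Big\|\sum_t\xi_t\Big\|\le2\,\mathbb E\Big\|\sum_t\xi_t\Big\|+C\big(\sqrt{vu}+Bu\big).
$$

**(F3) Concentration** [25]. Each of the following holds with probability at least $1-2e^{-u}$.

- A $p\times q$ matrix with independent standard Gaussian entries, or independent centered entries bounded by one, has operator norm at most $C(\sqrt p+\sqrt q+\sqrt u)$.
- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by at most $C\sqrt u$.
- A sum of $r$ independent centered products of two mean-zero Gaussians, each of variance at most one, has modulus at most $C(\sqrt{ru}+u)$.

**(F4) Random purification** [15], [16]. For all $n$, $r$ and every finite-dimensional system, there is a channel with the following property. If $\omega$ is a state of rank at most $r$ and $\psi$ is a purification with environment $\mathbb C^r$, the channel maps $\omega^{\otimes n}$ to
$$
\mathbb E_U\big[(I\otimes U)|\psi\rangle\langle\psi|(I\otimes U)^\dagger\big]^{\otimes n},
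$$
where $U$ is a Haar-random unitary on $\mathbb C^r$.

**(F5) Covariant measurement** [17]. There is a measurement on $n$ copies of a pure state $\psi$ whose outcome is a unit vector $\phi$ with density proportional to $|\langle\phi,\psi\rangle|^{2n}$ relative to the uniform measure.
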